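# Limit Analysis for Multi-step Reasoning on Shuffled Chains: An Unconditional Width–Depth Bound for Causal Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

How many reasoning steps can a Transformer perform on a shuffled chain of facts? Existing limits assume a particular propagation mechanism or an unproved conjecture. We prove a limit that holds for all weights. If an $L$-layer causal Transformer, whose attention moves $B$ bits per token and layer, answers $k$-step questions on a uniformly shuffled chain with constant accuracy using $T$ tokens after the facts, then $k\le T\cdot O(B)^L$. For $n$ facts, $k=n^{\Omega(1)}$ and polylogarithmic width and precision, a single pass therefore needs $\Omega(\log n/\log\log n)$ layers. The same bound holds for graph connectivity. Finally, we construct a Transformer of polylogarithmic width that solves the reasoning task with about $\log_3 k$ layers.

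## 1 Introduction

Tian et al. (2025) asked for the intrinsic number of reasoning steps a Transformer can perform in one pass. Their task presents the links of a chain in arbitrary order and asks for the $k$-th successor of a symbol. Under propagation rules modelled on induction heads, they showed that $L$ layers perform between $2^{L-1}-1$ and $(3^{L-1}-1)/2$ steps.

A Transformer need not follow those rules. It can hash its context, add unrelated facts together, or use other positions as workspace. For arbitrary weights, the known logarithmic depth bound for multi-hop reasoning rests on a conjecture about massively parallel computation (Sanford et al., 2024). The unconditional method of Chen et al. (2024) reaches depth of order $\log\log n$, on worst-case instances of a task designed for that method.

We prove an unconditional limit for the task of Tian et al. on uniformly random instances. It allows arbitrary weights, feedforward networks and positional encodings, and it also bounds what a chain of thought can add. For long chains it determines the depth required by narrow Transformers up to a factor $O(\log\log n)$.

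## 2 Transformer and Reasoning Mechanism

### 2.1 Transformer Architecture

We consider a decoder-only Transformer with $L$ layers and $H$ heads of dimension $d$ per layer. A head at position $i$ returns

$$\frac{\sum_{j\le i}e^{s_{ij}}v_j}{\sum_{j\le i}e^{s_{ij}}},$$

where the score $s_{ij}$ depends on the query at $i$, the key at $j$ and the two positions. The largest score may be subtracted first.

*Precision $p$* means that query coordinates, scores and the terms of both sums are rounded to $p$ bits. The sums are computed either exactly in fixed point or from left to right in floating point. We place no restriction on embeddings, normalization, feedforward networks or the residual stream.

### 2.2 Parallel Reasoning under the Mask

Take a shuffled chain on $n$ symbols. Its first $n-m$ facts form $m$ separate segments, and only the remaining facts say how these fit together. Because of the mask, only about the last $m$ positions can work on joining them. Longer deductions must therefore be made by fewer tokens. Our proof shows that one layer can reduce the relevant value of $m$ by at most a factor $O(B)$.

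## 3 Informal Theorems

**Theorem 3.1 (Informal Theorems 6.1 and 8.1).** *On shuffled chains, an $L$-layer causal Transformer performs at most $O(Hd(p+\log n))^L$ reasoning steps per generated token. On long chains, polylogarithmic width suffices for $3^{(1-\epsilon)L}$ steps in one pass.*

## 4 Symbolic Reasoning Task

We use the terminology of Tian et al.

**Definition 4.1.** A *reasoning chain* is an ordering $w_1,\dots,w_n$ of the symbols $1,\dots,n$. Its *reasoning pairs* are $(w_i,w_{i+1})$ for $i<n$. A *reasoning sequence* lists these $n-1$ pairs in some order, with two tokens per pair.

**Definition 4.2.** In the *shuffled $k$-step task*, the chain and the order of its pairs are uniformly random. The sequence is followed by the *reasoning start* $w_i$, with $i$ uniform in $\{1,\dots,n-k\}$. The correct answer is $w_{i+k}$.

Our lower bounds extend to larger vocabularies by conditioning on the set of symbols used.

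## 5 Rules of Information Propagation

Our rules limit how much information moves, but not what it means. A *causal network of depth $L$ and bandwidth $B$* assigns a state $h_i^l$, of any size, to each position $i$ and layer $0\le l\le L$.

- **Rule 0 (Initial setup).** The state $h_i^0$ depends only on $i$ and the token at $i$.
- **Rule 1 (Mask condition).** The state $h_i^l$ is a function of $h_1^{l-1},\dots,h_i^{l-1}$.
- **Rule 2 (Bandwidth).** Fix any cut $c<i$. Give Alice the states $h_j^{l-1}$ with $j\le c$, and Bob those with $c<j\le i$. Then Bob can compute $h_i^l$ after a deterministic protocol that exchanges at most $B$ bits.
- **Rule 3 (Generation).** The reasoning sequence is followed by $T\ge1$ positions, beginning with the question. The input to each later position, and the final answer, are functions of the states already computed at these positions.

A single pass has $T=1$. Rule 3 covers chains of thought, filler tokens and continuous thoughts. Random decoding does not help, since we can fix its best random seed.

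**Proposition 5.1.** *On sequences of length at most $N$, the Transformer of Section 2.1 has bandwidth $O(Hd(p+\log N))$.*

*Proof.* For each head, Bob sends the query and the players exchange their largest scores. Alice sends her parts of the numerator and denominator. Bob completes the sums and applies the rest of the layer. ∎

A recurrent layer with a $B$-bit recurrent state also obeys Rule 2, because Alice can send the state at the cut. The results therefore cover hybrid architectures.

## 6 Main Theorems

**Theorem 6.1.** *For every $0<\delta\le1$ there is a constant $C$ with the following property. Let $1\le k\le n/2$ and let $B\ge\log_2 n$ be an integer. If a causal network of depth $L$ and bandwidth $B$ has accuracy at least $\delta$ on the shuffled $k$-step task, then*

$$k\le T\,(CB)^L .$$

Here is the idea; Appendix A gives the full proof. Cut the sequence into blocks whose lengths shrink by a factor of order $B$. At every cut, reveal the end symbols of the segments formed so far. The blocks then become independent, and each block regroups the previous segments at random.

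We track the segment *lengths* modulo a constant. A correct answer reveals a sum of such lengths. We show that the states after a cut have exponentially small correlation with every linear combination of lengths whose coefficients are far from constant.

To remove one layer, we expand it over its transcripts and apply Cauchy–Schwarz to the preceding block. This produces two independent regroupings, whose difference is again far from constant. The two copies share their whole prefix, so the number of states under consideration stays proportional to the block length.

**Corollary 6.2.** *Let $n^{\Omega(1)}\le k\le n/2$, and consider Transformers with constant accuracy on the shuffled $k$-step task.*

1. *If $Hdp\le(\log n)^{O(1)}$ and $T\le k^{0.99}$, then $L=\Omega(\log n/\log\log n)$.*
2. *If $Hdp\le n^{o(1)}$ and $L$ is constant, then $T\ge k^{1-o(1)}$.*

*Proof.* We may assume $T\le n$. Combine Theorem 6.1 with Proposition 5.1. ∎

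The method also applies to connectivity. In a shuffled chain, replace each pair $(a,b)$ by the two edges $\{(a,0),(b,1)\}$ and $\{(a,1),(b,0)\}$, written as four tokens. The resulting graph consists of two paths. The question is whether $(x,0)$ and $(y,0)$ are connected, for independent uniform symbols $x,y$.

**Theorem 6.3.** *For every $\delta>0$ there is a constant $C$ such that any causal network of depth $L$ and bandwidth $B\ge\log_2n$ that answers this question with accuracy at least $1/2+\delta$ satisfies $n\le T(CB)^L$.*

The proof is in Appendix B.

## 7 Discussions

**The role of order.** Sorted sequences are the worst case for the rules of Tian et al. For a general Transformer they are easy: one layer locates the start, and a second reads the token $2k-1$ positions later. The difficulty in Theorem 6.1 comes from the shuffle.

**What remains open.** Theorem 6.1 gives no information when $k\le CB$, and it assumes finite precision. For polylogarithmic width it leaves a factor $O(\log\log n)$ in the depth. Theorem 8.1(b) shows that Rules 0–3 alone cannot remove this factor.

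## 8 Construction of the Transformer

**Theorem 8.1.** *Let $n$ be large and $k\le n/2$.*

*(a) For each fixed $0<\epsilon\le1$, a causal Transformer of width and precision $(\log n)^{O(1/\epsilon)}$ and depth*

$$(1+\epsilon)\log_3k+O_\epsilon(\log\log n)$$

*has accuracy $1-o(1)$ on the shuffled $k$-step task in one pass. With $n$ in place of $k$ in the depth, a random choice of positional encodings answers any fixed instance, in any order, with probability at least $1-1/n$.*

*(b) For $B\ge\log^8n$, the least depth of a causal network of bandwidth $B$ with single-pass accuracy at least $1/2$ on the shuffled task is*

$$\Theta\!\left(1+\frac{\log k}{\log B}\right).$$

Thus, for $k=\Theta(n)$, every base below $3$ is attainable on every ordering. The proof is in Appendix C.

## 9 Related Work

Tian et al. (2025) formulated the limit question and the tripling mechanism used in Appendix C. Ye et al. (2025) obtained a $3^L$ capacity for connectivity in a simplified Transformer with nonnegative weights. Sanford et al. (2024) solved $k$-hop induction with $\lfloor\log_2k\rfloor+2$ layers and gave a conditional $\Omega(\log k)$ bound, which allows polynomial width.

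The closest unconditional result is by Chen et al. (2024). They showed that $L$-layer decoders with $Hdp\le n^{2^{-4L}}$ fail on a sequential composition task. The idea of exploiting the mask through blocks of decreasing length is theirs. Tomlinson et al. (2026) proved chain-of-thought lower bounds in a model where attention retrieves a bounded number of raw input tokens.

Our repeated use of Cauchy–Schwarz follows Babai, Nisan and Szegedy (1992). The construction combines skip lists (Pugh, 1990) with the simulation of unmasked attention by successive copies (Merrill and Sabharwal, 2025).

## Appendix A. Proof of Theorem 6.1

We use the rectangle property of protocols. A protocol with at most $b$ bits has at most $2^b$ transcripts. The indicator of each transcript is the product of a $0/1$ function of Alice's input and a $0/1$ function of Bob's input. This holds however the inputs are correlated.

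Sections A.1–A.3 allow each reasoning pair to occupy either two or four tokens, so that Appendix B can reuse them.

### A.1 Blocks and segments

Set

$$\eta=\delta/400,\qquad q=\lceil64(16/\delta)^4\rceil,\qquad \kappa=\eta^2/(288C_0),$$

where $C_0\ge2$ is the absolute constant of Lemma A.2. Let $C_1$ be an integer, sufficiently large in terms of these, and put $C=4C_1^2$.

Suppose for contradiction that $k>T(CB)^L$. Define $u=C_1B$ and

$$m_{-1}=1,\qquad m_0=\lceil C_1TLB\,n/k\rceil,\qquad m_j=u^jm_0\quad(0\le j<L),\qquad m_L=n.$$

Since $m_{L-1}\le2L(C_1/C)^Ln\le n/C_1$, we have

$$m_j\ge C_1m_{j-1}\qquad(0\le j\le L).\tag{1}$$

Let $Y_j$ be the first $n-m_j$ reasoning pairs. They divide the symbols into $m_j$ directed paths, the *level-$j$ segments*. The *name* of a segment $a$ is its first and last symbol. Its *length* $\ell_a$ is its number of symbols. Level-$L$ segments are single symbols, and the level-$(-1)$ segment is the whole chain.

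Write $Y_{j-1}=Y_jX_j$. The reasoning sequence is then $X_LX_{L-1}\cdots X_0$. The *block* $X_j$ joins the level-$j$ segments into level-$(j-1)$ segments, which we call their *parents*. A segment is *inner* if it is neither the first nor the last child of its parent.

The *skeleton* consists of the names of all segments at all levels, together with the number of children of each segment at levels $-1,\dots,L-2$.

For $0\le j<L$, a *slot* of block $j$ is a parent together with an index in its list of children. A slot is *inner* if that index is neither first nor last.

**Lemma A.1.** *Given the skeleton, the blocks are independent. For $j<L$, block $X_j$ places the inner level-$j$ segments in the inner slots by a uniformly random bijection. The other segments have fixed slots.*

*Proof.* The names identify the first and last child of each parent. The possible values of $X_j$ are the ordered lists of pairs that join the named level-$j$ segments into the named parents, with the prescribed numbers of children when $j<L$. This set depends only on the skeleton.

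Every combination of possible blocks is a reasoning sequence with that skeleton. Hence the conditional distribution is uniform on a product set. Each bijection arises from the same number of orderings of the block. ∎

Give each segment a *weight* $d_a$, determined by the skeleton:

- At levels $0,\dots,L-2$, let $d_a$ be its number of inner children.
- At level $L-1$, let $d_a=0$ for a single symbol and $d_a=1$ otherwise.

Let $D_j$ be the total weight at level $j$. Call the skeleton *regular* if $D_{L-1}\ge m_{L-1}/2$ and

$$\sum_{a\text{ at level }j}d_a^2\le C_0D_j^2/m_j\qquad(0\le j<L).\tag{2}$$

**Lemma A.2.** *For a suitable absolute constant $C_0$, the skeleton is regular with probability $1-O(1/C_1)$.*

*Proof.* Fix $j$ and write $m=m_j$, $M=m_{j+1}$. In chain order, the numbers of children $g_1,\dots,g_m$ of the level-$j$ segments form a uniform composition of $M$ into $m$ positive parts. Thus, for integers $x\ge0$,

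$$\Pr[g_1>x]=\prod_{i=1}^{m-1}\Big(1-\frac{x}{M-i}\Big)_+.\tag{3}$$

Suppose $j\le L-2$. Then (3) is at most $e^{-x/(2u)}$, so $\mathbb Eg_1^2=O(u^2)$ and $\mathbb Eg_1^4=O(u^4)$. Expression (3) is nondecreasing in $M$. Given $g_1$, the other parts form a uniform composition of $M-g_1$, so $\mathbb E[g_2^2\mid g_1]$ is nonincreasing in $g_1$. The variables $g_i^2$ therefore have nonpositive covariances.

Chebyshev's inequality gives $\sum g_i^2=O(u^2m)$ except with probability $O(1/m)$. Each weight is at most the number of children, and $D_j\ge(u-2)m$, so (2) follows. By (1), the failure probabilities sum to $O(1/C_1)$.

For $j=L-1$, the expected fraction of single symbols is $(m-1)/(n-1)\le1/C_1$. So $D_{L-1}\ge m/2$ except with probability $2/C_1$, and this implies (2). ∎

In Sections A.2 and A.3 we condition on a fixed regular skeleton.

### A.2 Balanced labelings

Let $\gamma$ label the level-$j$ segments by elements of $\mathbb Z_q$. Call $\gamma$ *balanced* if each value is carried by segments of total weight at most $(1-\eta)D_j$. Put

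$$\chi_\gamma(Y_j)=\exp\Big(\frac{2\pi\mathrm i}{q}\sum_a\gamma(a)\ell_a\Big).$$

Let $\beta$ label the slots of block $j$ by elements of $\mathbb Z_q$. Call $\beta$ *spread* if each value occupies at most a fraction $1-\eta$ of the inner slots. A value $X$ of the block gives each segment the label of its slot. Denote this labeling by $\beta^X$.

**Lemma A.3.** *Let $0\le j<L$, let $\beta$ be spread, and let $X,X'$ be independent copies of $X_j$. Then $\beta^X-\beta^{X'}$ is balanced except with probability $2^{-\kappa m_j}$.*

*Proof.* Let $\nu$ be the distribution of labels on the inner slots. Fix $c\in\mathbb Z_q$, and let $W$ be the total weight of the segments where $\beta^X-\beta^{X'}=c$. An inner segment contributes with probability

$$\sum_x\nu(x+c)\nu(x)\le\sum_x\nu(x)^2\le(1-\eta)^2+\eta^2\le1-\tfrac32\eta.$$

At most $2m_{j-1}$ segments are not inner. By Cauchy–Schwarz, (1) and (2), their weight is at most $\sqrt{2C_0/C_1}\,D_j\le\eta D_j/4$. Hence $\mathbb EW\le(1-\frac54\eta)D_j$.

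Reveal the two slots of each inner segment, in order of decreasing weight. Two outcomes for segment $a$ can be coupled by at most one transposition in each bijection. These affect only $a$ and at most two later segments, so they change $W$ by at most $3d_a$. Azuma's inequality gives

$$\Pr[W>(1-\eta)D_j]\le\exp\Big(-\frac{(\eta D_j/4)^2}{18\sum_a d_a^2}\Big)\le e^{-\kappa m_j}.$$

Sum over $c$, and use $qe^{-\kappa m_j}\le2^{-\kappa m_j}$, which holds because $m_j\ge C_1$. ∎

**Lemma A.4.** *If $\gamma$ is balanced at level $L-1$, then $|\mathbb E\chi_\gamma|\le2^{-\kappa m_{L-1}}$.*

*Proof.* Write $m=m_{L-1}$ and $D=D_{L-1}$. Block $X_L$ distributes $N\ge n-2m$ inner symbols among the $D$ segments that are not single symbols. The numbers received form a uniform composition of $N$ into $D$ nonnegative parts. Any $r<D$ specified parts take specified values with probability at most

$$\binom{N+D-r-1}{D-r-1}\Big/\binom{N+D-1}{D-1}\le(D/N)^r.$$

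Among these $D$ segments, take a maximal family of disjoint couples whose two members have different labels. The remaining segments share one label, so the number of couples is $P\ge\eta D/2\ge\eta m/4$.

Call a couple *small* if its two parts sum to less than $q$. By (1), $qD/N\le1/16$. So at least half the couples are small with probability at most $2^P(qD/N)^{P/2}\le2^{-P}$.

Condition on the sum of each couple and on all other parts. The couples then split their sums independently and uniformly. By the geometric series formula, a couple with sum $s\ge q$ contributes a factor of modulus at most

$$\frac1{(s+1)\sin(\pi/q)}\le\frac12$$

to the conditional expectation of $\chi_\gamma$. Therefore $|\mathbb E\chi_\gamma|\le2^{-P}+2^{-P/2}\le2^{-\kappa m}$. ∎

### A.3 Removing the layers

A *forest* is a finite set of nonempty token strings closed under taking nonempty prefixes. Its size is its number of strings. The *states of a string $z$ after $Y_j$* are the states of the last token on input $Y_jz$.

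A *level-$j$ observer of size $S$* is a complex function $f(Y_j)$ with $|f|\le1$ that is determined by the states after $Y_j$, in layers $0,\dots,L-1-j$, of a fixed forest of size at most $S$.

**Proposition A.5.** *The following hold for $0\le j<L$.*

*(a) If $f$ is a level-$j$ observer of size $16m_j$ and $\gamma$ is balanced, then*

$$|\mathbb E[f\chi_\gamma]|\le2^{-\kappa m_j}.$$

*(b) Let $\beta$ be spread and let $|\alpha(Y_j)|\le1$. For each value $X$ of block $j$, let $f_X$ be a level-$j$ observer of size $8m_j$. Then*

$$\big|\mathbb E\big[\alpha(Y_j)\,f_{X_j}(Y_j)\,\chi_{\beta^{X_j}}(Y_j)\big]\big|\le2^{(1-\kappa m_j)/2}.$$

*Proof.* We use downward induction. A level-$(L-1)$ observer sees only layer $0$, so it is constant by Rule 0. Statement (a) at that level follows from Lemma A.4.

*From (a) to (b) at level $j$.* Since $X_j$ and $Y_j$ are independent, Cauchy–Schwarz bounds the square of the left side by

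$$\mathbb E_{Y_j}\big|\mathbb E_X[f_X\chi_{\beta^X}]\big|^2=\mathbb E_{X,X'}\,\mathbb E_{Y_j}\big[f_X\overline{f_{X'}}\,\chi_{\beta^X-\beta^{X'}}\big].$$

For fixed $X,X'$, the product $f_X\overline{f_{X'}}$ is an observer of size $16m_j$, using the union of the two forests. By (a), the inner expectation has modulus at most $2^{-\kappa m_j}$ whenever $\beta^X-\beta^{X'}$ is balanced. By Lemma A.3, the whole expression is at most $2\cdot2^{-\kappa m_j}$.

*From (b) at level $j\ge1$ to (a) at level $j-1$.* Let $f$ be a level-$(j-1)$ observer whose forest $\mathcal F$ has size at most $16m_{j-1}$. For a value $X$ of block $j$, let $\mathcal F_X$ consist of the nonempty prefixes of $X$ and the strings $Xz$ with $z\in\mathcal F$. Its size is at most $4m_j+16m_{j-1}\le8m_j$.

Give Alice $Y_j$. Give Bob $X_j$ and the states of $\mathcal F_{X_j}$ after $Y_j$ in layers $0,\dots,L-1-j$. To evaluate $f$, Bob lacks only the layer-$(L-j)$ states of the strings $X_jz$. By Rule 2, he obtains them with $16Bm_{j-1}$ bits of communication. The rectangle property gives

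$$f(Y_jX_j)=\sum_\tau\alpha_\tau(Y_j)\,f_{\tau,X_j}(Y_j),$$

with at most $2^{16Bm_{j-1}}$ terms. Here $\alpha_\tau$ is Alice's indicator for transcript $\tau$, and $f_{\tau,X}$ is Bob's indicator times the value he computes. For fixed $X$, the latter is a level-$j$ observer of size $8m_j$.

Let $\gamma$ be balanced at level $j-1$, and let $\beta$ give each slot the label of its parent. The weights count inner slots, so $\beta$ is spread. Lengths add under joining, so $\chi_\gamma(Y_jX_j)=\chi_{\beta^{X_j}}(Y_j)$. Applying (b) to each term gives

$$|\mathbb E[f\chi_\gamma]|\le2^{16Bm_{j-1}}\,2^{(1-\kappa C_1Bm_{j-1})/2}\le2^{-\kappa m_{j-1}},$$

provided $C_1\ge40/\kappa$. ∎

### A.4 From answers to lengths

**Many questions are answered together.** Return to the unconditioned distribution. The number of pairs of $X_0$ among the $k$ steps after the start is hypergeometric. Its mean is $\mu=k(m_0-1)/(n-1)$ and its variance is at most $\mu$. Note that

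$$C_1/2\le km_0/(2n)\le\mu\le km_0/n.$$

Call a start *successful* if it has $k$ successors, it is answered correctly, and this number lies in $[3\mu/4,5\mu/4]$. By Chebyshev's inequality and Lemma A.2, a random instance has a regular skeleton and a successful start with probability at least $\delta/2$.

At least half of all symbols are valid starts. Hence, with probability at least $\delta/8$, the sequence has a regular skeleton and at least $\delta n/8$ successful starts.

Put $Q=\lceil\delta n/(48k)\rceil\le n/k$, and draw independent uniform symbols $x_1,\dots,x_Q$. Let $\mathcal E$ be the event that all are successful and their $k$-step paths are disjoint. Each path excludes at most $3k$ starts, and $3k(Q-1)\le\delta n/16$. So the probability that the skeleton is regular and $\mathcal E$ holds is at least $(\delta/8)(\delta/16)^Q$.

We may therefore fix $x_1,\dots,x_Q$ and a regular skeleton so that, conditionally,

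$$\Pr[\mathcal E]\ge(\delta/16)^{2Q}.\tag{4}$$

**The answers reveal sums of lengths.** Give Alice $Y_0$. Give Bob $X_0$ and its states in layers $0,\dots,L-1$. For each $x_i$ separately, they do the following.

1. They simulate the $T$ final positions using Rule 2, with $TLB$ bits. Bob announces the answer $y_i$.
2. Alice identifies the level-$0$ segments containing $x_i$ and $y_i$ by their first symbols. She also sends $r_i$, the number of symbols from $x_i$ to the end of its segment plus the number from the beginning of $y_i$'s segment to $y_i$, both inclusive.
3. Bob announces the slots of these two segments.

The total is at most $13QTLB\le13m_0/C_1$ bits.

The slots of block $0$ are $1,\dots,m_0$, in chain order. Let $\lambda_t$ be the length of the segment in slot $t$. Let $I_i$ be the set of slots strictly between the two announced for question $i$. Call a transcript *proper* if the sets $I_i$ are disjoint and have sizes in $[\mu/2,5\mu/4]$. On $\mathcal E$, the transcript is proper and

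$$\sum_{t\in I_i}\lambda_t=k+1-r_i\qquad(1\le i\le Q).\tag{5}$$

**These sums cannot be predicted.** Fix a proper transcript $\tau$. For $\theta\in\mathbb Z_q^Q$, let $\beta_\theta$ label the slots of $I_i$ by $\theta_i$ and all other slots by $0$.

Since $Qk\le0.53n$, the sets $I_i$ occupy at most $0.67m_0\le\frac34(m_0-2)$ slots. If at least half the $\theta_i$ are nonzero, the nonzero labels occupy at least $Q\mu/4\ge\eta m_0$ inner slots. In that case $\beta_\theta$ is spread. So for uniform $\theta$ it fails to be spread with probability at most $2^Qq^{-Q/2}$.

Reduce (5) modulo $q$ and expand its indicator in characters:

$$\Pr[\mathcal E\text{ and transcript }\tau]\le\mathbb E_\theta\,\Big|\mathbb E\big[\mathbf 1_\tau\,\chi_{\beta_\theta^{X_0}}\big]\Big|.$$

By the rectangle property, $\mathbf 1_\tau$ has the form $\alpha f_{X_0}$ required in Proposition A.5(b). Use that bound when $\beta_\theta$ is spread, and the trivial bound $\Pr[\tau]$ otherwise. Summing over proper transcripts gives

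$$\Pr[\mathcal E]\le(4/q)^{Q/2}+2^{13m_0/C_1}\,2^{(1-\kappa m_0)/2}.$$

The first term is at most $\frac14(\delta/16)^{2Q}$ by the choice of $q$. The second is at most $2^{-\kappa m_0/4}\le2^{-\kappa C_1Q/4}$, which is also at most $\frac14(\delta/16)^{2Q}$ for large $C_1$. This contradicts (4). ∎

## Appendix B. Proof of Theorem 6.3

Suppose $n>T(CB)^L$. Use Sections A.1–A.3 with $q=2$ and $m_0=C_1TLB$. Inequality (1) holds as before, and those sections do not use the particular value of $q$.

The vertices $(x,0)$ and $(y,0)$ are connected exactly when the distance $\Delta$ between $x$ and $y$ on the chain is even. Alice and Bob simulate the network as in Section A.4, and Bob announces the answer. Alice identifies the segments containing $x$ and $y$. She also sends the parities of the distances from each symbol to both ends of its segment. Bob announces the two slots. The total is at most $13TLB$ bits.

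Let $I$ be the set of slots strictly between these two. If the segments differ, then $\Delta$ is congruent modulo $2$ to $\sum_{t\in I}\lambda_t$ plus a number determined by the transcript.

Except with probability $8\eta$, we have $2\eta n\le\Delta\le(1-2\eta)n$. Given such a $\Delta$, the number of pairs of $X_0$ between $x$ and $y$ has mean $\Delta(m_0-1)/(n-1)$ and variance at most $m_0$. Hence the labeling $\mathbf 1_I$ is spread except with probability $8\eta+O(1/(\eta^2C_1))$.

For fixed $x,y$ and a regular skeleton, apply Proposition A.5(b) to every transcript for which $\mathbf 1_I$ is spread. This gives

$$\Pr[\text{correct}]-\Pr[\text{incorrect}]\le8\eta+O\Big(\frac1{\eta^2C_1}\Big)+2^{13m_0/C_1}\,2^{(1-\kappa m_0)/2}.$$

For large $C_1$ the right side is less than $2\delta$, a contradiction. ∎

## Appendix C. Proof of Theorem 8.1

### C.1 Lookups

A *record* consists of a key and a value, each of $O(\log n)$ bits. A *lookup* returns the value of a record with a given key held at the same or an earlier position, or reports that there is none. In our construction, equal keys have equal values.

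If each token holds at most $w$ records and makes at most $w$ lookups, one attention layer with $w^2$ heads performs them all. Use one head for each lookup and each record register, write keys as sign vectors, and scale their inner products by a sufficiently large multiple of $\log n$.

If a match exists, the head returns its key and value up to error $1/n$. Otherwise, the inner product of the returned key with the request falls short of its maximum by at least $2-o(1)$. Precision $O(\log n)$ distinguishes these cases. The feedforward network performs the remaining position-wise computation, which is a function on a finite set.

### C.2 A hierarchy of shortcuts

Fix an integer $R\ge\log^2n$ and put $r_j=\lceil n/R^j\rceil$. Number the reasoning pairs by their order in the sequence, and let $P_0$ contain all these numbers.

Form $P_j$ from $P_{j-1}$ as follows. Keep every number greater than $n-r_j$. Divide the others into groups of $R$, with at most one smaller group, and keep an independent uniform member of each group. Induction gives $|P_j|\le(j+1)r_j$. At the last level $J^*=\lceil\log_Rn\rceil+1$, set $P_{J^*}=\emptyset$ instead. These choices are independent of the input and are stored in the positional encodings.

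Let $A_j$ contain the first symbols of the pairs in $P_j$ and the last symbol of the chain. Let $N_j(a)$ be the first symbol of $A_j$ at or after $a$ on the chain.

For each pair $(a,a')$ in $P_{j-1}\setminus P_j$, the graph $\Gamma_j$ has an edge from $a$ to $N_{j-1}(a')$, labelled by its distance. This graph is a union of disjoint paths. Following it as far as possible from $b\in A_{j-1}$ leads to $N_j(b)$.

Put $K=\lceil3R\ln n\rceil$. Any $K$ specified members of $P_{j-1}$ are all discarded with probability at most $e^{-K/R}\le n^{-3}$. At the last level there are fewer than $K$ members. So for each fixed input, with probability at least $1-1/n$, every path in every $\Gamma_j$ has fewer than $K$ edges. Assume this holds.

### C.3 Computing the hierarchy

*Table $j$* records, for each symbol $b$ and signed integer $t$, the symbol reached by moving $t$ edges from $b$ in $\Gamma_j$ and the distance travelled, whenever this move exists.

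Its workspace consists of the tokens of pairs $n-r_j+1,\dots,n-r_{j+1}$, or of the final token if $r_j=1$. The workspace can see all pairs in $P_{j-1}\setminus P_j$ and all earlier workspaces.

Put $h=\lceil\log_3(2K+1)\rceil$. Lay out $h+1$ copies of the edge list of $\Gamma_j$, numbered $0,\dots,h$, one after another and evenly over the workspace. Each token receives $O(hR\log n)$ entries.

In layer 1, every entry reads its pair $(a,a')$ by position. When a table $i<j$ is completed, the entry uses one layer to advance from $N_{i-1}(a')$ to $N_i(a')$. It does so by looking up all $t\le K$ and taking the longest move found, if any. Thus one layer after table $j-1$ is complete, every entry knows its edge of $\Gamma_j$.

Now run $h$ rounds of tripling, with copy $c$ taking part in rounds $1,\dots,c$. After round $i$, a participating entry knows the edges within distance $(3^i-1)/2$ of its own and holds all records for that window.

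Every run of at most $3^i$ edges lies in the window of its middle edge. In round $i+1$, an entry can therefore extend its window by $3^i$ edges on each side, or to the end of its path, using lookups in the preceding copy. That copy is entirely visible. After $h$ rounds, the last copy holds table $j$.

### C.4 Answering the question

Let $x$ be the start and $y$ its $k$-th successor. As the first $J$ tables are completed, the final token computes $N_J(x)$ and its distance from $x$. If this distance is at least $k$, then $N_J(y)=N_J(x)$, and the token knows the distance from $y$ to that symbol.

The token now descends through the tables. Given $N_j(y)$ and its distance from $y$, it looks up the path of $\Gamma_j$ ending at $N_j(y)$. The farthest symbol on this path within that distance, possibly $N_j(y)$ itself, is $N_{j-1}(y)$. After $J$ such layers it has $N_0(y)=y$.

The depth is $1+J(h+2)$, and the width is $(R\log n)^{O(1)}$. We choose $J$ as follows.

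- For an arbitrary fixed instance, or if $k\log^2n>n$, take $J=J^*$. Then $N_J(x)$ is the end of the chain, so the distance condition holds.
- Otherwise take $J=\lceil\log_R(k\log^2n)\rceil$. On the shuffled task, the condition fails only if one of the $k$ relevant pairs lies in $P_J$. This has probability at most $k|P_J|/(n-1)=O(1/\log n)$.

For the shuffled task, both cases give $J\le\log_Rk+3$, and averaging lets us fix the random choices.

For (a), take $R=\lceil(\log n)^{2/\epsilon}\rceil$. Then $h+2\le(1+\epsilon)\log_3R$ for large $n$, which gives the stated depths.

For (b), take $R=\lceil B^{1/4}\rceil$ and use only two copies of each edge list. Replace the tripling rounds by one layer in which each entry of the second copy follows its path through the first, using at most $2K$ successive lookups. A lookup costs $O(\log n)$ bits across any cut. Every layer therefore has bandwidth $O(R^2\log^3n)\le B$, and the depth is $O(J)=O(1+\log k/\log B)$. Theorem 6.1 with $T=1$ gives the matching lower bound. ∎
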